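\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cfa}{\mathbf{a}}
\newcommand{\1}{{\mathbf{1}}}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$ \\}

\begin{document}

\begin{center}
{\Large\bf Finite range decision rules for sparse\\[.05in]
hard core marked point processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract} \noindent
We ask how far one must look around a tree in order to decide whether to fell
it. The setting is Van Lieshout's Markov decision process for thinning a marked
point pattern with logistic growth and hard core distance $K$, started from the
empty pattern. For fixed $r$ and small birth intensity $\beta$, we show that the
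best policy of range $r$ loses a fraction of order
$\beta^{2\lfloor r/(2K)\rfloor+3}$ of the optimal discounted reward, uniformly
over large square windows. We assume that the product densities of the births
are comparable to Poisson ones outside the hard core, and that initial marks
have a positive minimal size and a bounded density. For the lower bound, this
density must be bounded away from zero near some mark that grows to the felling
threshold. The main step is to show that the optimal action itself is local to
every order in $\beta$.
\end{abstract}

\section{Introduction}
\label{S:intro}

In a Markov decision process, a controller observes a state, chooses an action
and collects a reward, after which the state moves at random. The optimal action
may depend on the entire state. When the state is a spatial pattern and the
action consists of one decision for each point, this is inconvenient, and one
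would like to base each decision on the points within some distance $r$. The
resulting loss in expected reward measures the value of the information that is
left out.

For decisions taken at a single epoch, this loss was studied for chains of
agents in \cite{RusmRoy03}, and for networks with independent random rewards by
Gamarnik, Goldberg and Weber \cite{Gamaetal14}. Optimal single epoch thinnings
and markings of stationary point processes are the subject of
\cite{BlasHirs21,HirsLast18}. For dynamic problems on networks, the loss decays
exponentially in $r$ in suitable linear quadratic models \cite{Shinetal23}, and
a polynomial upper bound holds for weakly interacting, entropy regularised
models \cite{Zhanetal23}. DeWeese and Qu \cite{DeWeQu24} obtain exponential
bounds, sharp in the worst case over models, for agents that move independently
and may relay information along arbitrarily long chains.

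Here we consider the harvesting model of Van Lieshout \cite{Lies24}. Its points
are trees, its marks are sizes that grow logistically, and felling a tree earns
a reward proportional to its mark. For Poisson births, she proved that it is
optimal to fell the trees whose mark has reached a threshold. This rule, known
as French thinning, has range zero. For births that must keep a distance $K$
from each other and from the retained trees, she derived upper and lower bounds
on the optimal reward, and the form of good policies was left open. Numerical
work on other forest models indicates that neighbours should be taken into
account \cite{MeilNord12,Pukketal15}.

Our aim is to find out what a given range is worth in the hard core model when
the birth intensity $\beta$ is small. Under the assumptions of
Section~\ref{S:Defs}, in large square windows, the smallest relative loss among
policies of range $r$ is of exact order
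\begin{equation}
\beta^{\,2\lfloor r/(2K)\rfloor+3}.
\label{e:law}
\end{equation}
Thus, looking less than $2K$ far does not improve on the order $\beta^3$ of a
suitable French thinning, and every further $2K$ gains two powers of $\beta$.
The constants depend on $r$ but not on the window. The upper bound is attained
by a deterministic stationary policy that only requires the solution of problems
on plots of bounded size. The lower bound holds even if all earlier states and
actions are known everywhere.

The exponent has a simple explanation. Two trees less than $2K$ apart block some
of the same ground, so retaining one makes it cheaper to retain the other. This
matters only for trees whose mark is within $O(\beta)$ of the threshold, and
these have intensity $O(\beta^2)$. A row of such trees can pass a decision along
in steps of almost $2K$. The difficulty is to exclude cheaper routes through
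trees that are yet to be born and decisions that are yet to be taken. We borrow
from \cite{Gamaetal14} the idea that a decision transmits influence only when it
is nearly tied, which is unlikely if rewards have a density. In our model,
however, the interactions are generated by the unknown value function, have
unbounded range and depend on the same marks that later break the ties. The
results quoted above therefore do not apply. We work instead with a path
functional that can be followed through the optimality equation.

Section~\ref{S:model} describes the model and estimates the reward due to a
single point. In Section~\ref{S:local}, we show that optimal decisions rarely
depend on distant points. Section~\ref{S:range} contains the two bounds that
make up (\ref{e:law}). The last section lists some open problems.

\section{Hard core model with sparse births}
\label{S:model}

\subsection{Definition of the model}
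\label{S:Defs}

Let $W\subset\oR^2$ be a compact window with area $|W|$. A state $\xx$ is a
finite pattern of points $y$ in $W$ with marks $m_y\in[0,K]$. Write $b(y,r)$ for
the closed ball of radius $r$ around $y$, and $U_r(\xx)$ for the union of these
balls over $y\in\xx$. An action is a set $\cfa\subset\xx$ of retained points and
earns $R\sum_{y\in\xx\setminus\cfa}m_y$, where $R>0$. As in
\cite[Section~3]{Lies24}, the next state $X(\cfa)$ arises as follows:
\begin{itemize}
\item each point of $\cfa$ dies independently with probability $p_d\in(0,1)$;
\item the mark $m$ of a survivor becomes $g(m)=Km/(m+(K-m)e^{-\lambda})$, where
$\lambda>0$;
\item the points in $W$ of a fresh copy of a stationary process $\Phi$, with
hard core distance $K$ and intensity $\beta$, are proposed and given independent
marks with law $\nu$; those outside $U_K(\cfa)$ are added.
\end{itemize}

Let $\alpha\in(0,1)$ be the discount factor, write $g^{(n)}$ for the $n$-th
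iterate of $g$, and set
\[
\gamma=\alpha(1-p_d),\qquad d=K\,\frac{\gamma-e^{-\lambda}}{1-e^{-\lambda}}.
\]
When positive, $d$ is the optimal threshold for Poisson births. We let $\beta$
tend to zero with the other parameters fixed, and assume the following
throughout.
\begin{itemize}
\item[(A1)] The law $\nu$ has a bounded density that vanishes outside $[m_0,K]$,
where $0<m_0<d$.
\item[(A2)] For each $n$ there is a constant $c_n$ such that, for small $\beta$,
the $n$-th order product density of $\Phi$ satisfies $\rho^{(n)}\le c_n\beta^n$.
\end{itemize}
The next assumption is needed for the lower bound only.
\begin{itemize}
\item[(A3)] For each $n$ and small $\beta$, $\rho^{(n)}\ge\beta^n/c_n$ at all
tuples whose mutual distances exceed $K$. The density of $\nu$ is bounded away
from zero near some $m^*$ such that $g^{(n^*)}(m^*)=d$ for some $n^*\in\oN_0$.
\end{itemize}
The conditions on $\Phi$ hold for the Gibbs hard core process. Indeed, for
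activity $\zeta$ and an admissible tuple $\xx$, $\rho^{(n)}(\xx)$ is $\zeta^n$
times the void probability of $U_K(\xx)$, which lies between $1-n\pi K^2\beta$
and $1$.

Write $X_t$ and $Y_t$ for the state and action at time $t$, with
$X_0=\emptyset$. Let $v^\phi(\xx)$ be the discounted total expected reward of a
policy $\phi$ from initial state $\xx$, and $v(\xx)$ its supremum over all
policies. The {\em loss} of $\phi$ is
\[
L(\phi)=v(\emptyset)-v^\phi(\emptyset).
\]
A possibly randomised policy has {\em range} $r$ if the conditional probability
of retaining $y\in X_t$, given $X_0,Y_0,\dots,Y_{t-1},X_t$, depends on $X_t$
only through $X_t\cap b(y,r)$. It may depend on $y$ and on earlier states and
actions in any way.

From now on we choose units so that $K=R=1$, take all marks in $[m_0,1]$ and
suppose $\beta$ to be small. Constants $c$, those implied by $O(\cdot)$, and the
meaning of `small' may depend on the fixed parameters and on the quantities $r$,
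$k$ and $n$ below. They never depend on the window, the pattern or the time.

\subsection{Marginal rewards}
\label{S:marginal}

The dynamics make sense for patterns that violate the hard core, and we define
$v$ for these too, treating points as labelled. Clearly
$v(\xx)\le|\xx|+\beta|W|/(1-\alpha)$. Since rewards are non-negative, $v$ is the
limit of the dynamic programming iterates started at zero and solves the
optimality equation \cite[Propositions~9.8 and~9.14]{BertShrev78}. We write the
latter as
\begin{equation}
v(\xx)=\sum_{y\in\xx}m_y+\max_{\cfa\subset\xx}F(\cfa),\qquad
F(\cfa)=\alpha\,\EE\,v(X(\cfa))-\sum_{y\in\cfa}m_y,
\label{e:Bellman}
\end{equation}
and call the maximisers optimal actions. As $v$ is bounded on hard core
patterns, telescoping gives the standard identity
\begin{equation}
L(\phi)=\sum_{t=1}^\infty\alpha^t\,
\EE^\phi\Big[\max_{\cfa\subset X_t}F(\cfa)-F(Y_t)\Big].
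\label{e:regret}
\end{equation}

Put $D_yF(\cfa)=F(\cfa\cup\{y\})-F(\cfa)$ for $y\notin\cfa$, and similarly for
other functions. Define
\[
h(m)=\gamma g(m)-m,\qquad s(m)=\sup_{n\in\oN_0}\gamma^ng^{(n)}(m),\qquad
\theta=\alpha\beta\int s\,d\nu .
\]
The function $h$ is strictly concave with zeros $0$ and $d$. Moreover,
$s(m)=\max\{m,\gamma s(g(m))\}\le1$, and $s(m)=m$ for $m\ge d$.

\begin{res}\label{L:marginal}
In any window and at any pattern,
\begin{itemize}
\item[(a)] $\max\{m_y,\;s(m_y)-\pi\beta/(1-\gamma)\}\le D_yv\le s(m_y)$;
\item[(b)] $D_yF\ge h(m_y)-\pi\beta$;
\item[(c)] if $g(m_y)\ge d$, then $D_yF(\cfa)=h(m_y)-\kappa$, where
$\kappa\in[0,\pi\beta]$ does not depend on $m_y$ and
\[
\kappa=\theta\,|W\cap b(y,1)\setminus U_1(\cfa)|+O(\beta^2).
\]
\end{itemize}
\end{res}

\begin{proof}
The maximum of $F$ over subsets of $\xx\cup\{y\}$ is the maximum of
$F+(D_yF)^+$ over subsets of $\xx$. Hence
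\begin{equation}
\inf_\cfa\,(D_yF(\cfa))^+\le D_yv(\xx)-m_y\le\sup_\cfa\,(D_yF(\cfa))^+ .
\label{e:sandwich}
\end{equation}
Let $Z$ be the set of proposals in $b(y,1)\setminus U_1(\cfa)$, let
$X'=X(\cfa)\setminus Z$, and let $y'$ be $y$ with mark $g(m_y)$. Then
\begin{equation}
D_yF(\cfa)=-m_y+\gamma\,\EE D_{y'}v(X')-\alpha\,\EE[v(X'\cup Z)-v(X')].
\label{e:DF}
\end{equation}
The same relations link successive dynamic programming iterates. They show that
if the differences of one iterate lie in $[0,s(m_y)]$, those of the next lie in
$[m_y,s(m_y)]$. In the limit, $m_y\le D_yv\le s(m_y)$. The last expectation in
(\ref{e:DF}) therefore lies between $0$ and $\EE|Z|\le\pi\beta$, which proves
(b).

Let $\eta\le1$ be the supremum of $s(m_y)-D_yv(\xx)$ over $y$ and $\xx$. By
(\ref{e:sandwich}) and (\ref{e:DF}), $\eta\le\gamma\eta+\pi\beta$, and (a)
follows. Finally, if $g(m_y)\ge d$ then $D_{y'}v=g(m_y)$ by (a). Add the points
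of $Z$ one at a time and apply (a) and Campbell's formula to obtain (c).
\end{proof}

The term $\kappa$ is a land rent in the sense of Faustmann \cite{Faus49},
charged on the ground that no other retained point blocks.

Call a point {\em young} if $h(m_y)>\pi\beta$, {\em mature} if $m_y>d$, and
{\em borderline} otherwise. The borderline marks form an interval of length
$O(\beta)$ with right end point $d$. On it, $g>d$ and $h'$ is negative and
bounded away from zero. By Lemma~\ref{L:marginal}, $D_yF>0$ for young points,
$D_yF<0$ for mature ones, and $|D_yF|\le\pi\beta$ for borderline ones. Thus
optimal actions retain all young points and fell all mature ones.

Fix $T$ such that $g^{(T)}(m_0)>d$. The {\em pool} $P_t$ consists of all points
proposed at the positive times among $t-T,\dots,t$, with the marks they would
have at time $t$. Under any policy that fells mature points, $X_t\subset P_t$.
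The product densities of the pool are $O(\beta^n)$. Given locations and birth
times, its marks are independent with uniformly bounded densities, because
$g'\ge e^{-\lambda}$.

\section{Locality of the optimal action}
\label{S:local}

\subsection{Propagation of influence}
\label{S:paths}

Fix integers $k,n\ge1$ and a set $C$ of $n$ points in $W$, and put $B=U_k(C)$.
Let $S\supset C$ be a finite set of points in $W\cap B$. Their locations are
fixed and their marks are variables. An {\em exterior} is a pair
$\omega=(W',\zz)$, where $W'$ is a compact window with $W'\cap B=W\cap B$ and
$\zz$ is a finite pattern in $W'\setminus B$. Set $\omega_0=(W,\emptyset)$. We
regard $v$ and $F$ as functions of $\sigma\subset S$ and $\omega$ by evaluating
them at $\sigma\cup\zz$ in the window $W'$.

For any function $G(\sigma,\omega)$ and distinct $y,z\in S$, define
\begin{eqnarray*}
J_G(y,z)&=&\sup_{\sigma,\omega}|D_yD_zG(\sigma,\omega)|,\\
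J_G(y,\infty)&=&\sup_{\sigma,\omega,\omega'}
|D_yG(\sigma,\omega)-D_yG(\sigma,\omega')|.
\end{eqnarray*}
The exterior is thus treated as one extra vertex $\infty$. In both cases the
expression inside the supremum is an alternating sum of $G$ over four
arguments, which we call corners. For the Borel functions $G$ used below, the
suprema are universally measurable \cite[Chapter~7]{BertShrev78}, so they may be
integrated.

Call $y,z\in S$ adjacent if their distance is at most $1$, and call $y$ adjacent
to $\infty$ if $b(y,1)\not\subset B$. Give the link $(y,z)$, with
$z\in S\cup\{\infty\}$, the weight
\[
q_G(y,z)=\left\{\begin{array}{ll}
1&\mbox{if $y$ and $z$ are adjacent,}\\
\min\{1,J_G(y,z)\}&\mbox{otherwise.}
\end{array}\right.
\]
The weight of a walk is the product of the weights of its links, and walks stop
on reaching $\infty$. Let $\Lambda_S(G)$ be the largest weight of a walk from
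$C$ to $\infty$. Since no weight exceeds one, it is attained by a self-avoiding
path, which has at most $|S|$ links.

For $0\le\tau\le T$, let $\mu_\tau$ be Lebesgue measure on $[g^{(\tau)}(m_0),1]$
plus a unit atom at $1$. Write $\mu_\tau^S$ for the product measure on the marks
of $S$. The first lemma deals with the maximum in (\ref{e:Bellman}). For
$w\in S$, set
\[
M_wG(\sigma,\omega)=\max\{G(\sigma,\omega),G(\sigma\setminus\{w\},\omega)\}.
\]

\begin{res}\label{L:max}
Suppose that $|S|\le n+k$. Let $G$ be either $v$ or a function obtained from $F$
by applying $M_w$ for all $w$ in some subset of $S$. Then, for $0\le\tau\le T$,
\[
\int\Lambda_S(G)\,d\mu_\tau^S\le c\int\Lambda_S(F)\,d\mu_\tau^S .
\]
\end{res}

\begin{proof}
Let $G$ be obtained from $F$ by applying operators $M_u$ with $u\ne w$. We first
show that, whatever the other marks,
\begin{equation}
\int\Lambda_S(M_wG)\,d\mu_\tau(m_w)\le c\int\Lambda_S(G)\,d\mu_\tau(m_w).
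\label{e:eliminate}
\end{equation}
Abbreviate $J=J_G$ and $q=q_G$. The difference $D_wG$ lies between the infimum
and the supremum of $D_wF$. Hence $M_wG=G$ if $w$ is young, and
$M_wG(\sigma,\omega)=G(\sigma\setminus\{w\},\omega)$ if $w$ is mature. In either
case no weight increases, so we need only consider borderline $m_w$.

By Lemma~\ref{L:marginal}(c), $F-h(m_w)\1\{w\in\sigma\}$ does not depend on
$m_w$ as long as $g(m_w)\ge d$, and the operators $M_u$ preserve this property.
Consequently, for borderline $m_w$, the quantities $J$, $q$ and $\Lambda_S(G)$
take the same values as for $m_w=1$. Denote this value of $\Lambda_S(G)$ by
$\Lambda^1$. Now
\begin{equation}
M_wG(\sigma,\omega)=G(\sigma\setminus\{w\},\omega)
+\1\{w\in\sigma\}\,\big(D_wG(\sigma\setminus\{w\},\omega)\big)^+ .
\label{e:plus}
\end{equation}
Taking positive parts does not increase differences, so links that contain $w$
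do not gain weight.

Consider a link $(y,z)$ that does not contain $w$, and four corners for it at
which $w$ is present. If $D_wG$ does not change sign on them, the alternating
sum of $M_wG$ is an alternating sum of $G$. If it does change sign, then by
(\ref{e:plus}) the alternating sum is at most $J(y,z)+2\min\{J(y,w),J(w,z)\}$ in
absolute value. In that case also $|D_wG|\le J(y,w)+J(w,z)$ at the corners, and
hence
\begin{equation}
|D_wG(\sigma,\omega_0)|\le J(y,w)+J(w,z)+J(w,\infty)
\quad\mbox{for some }\sigma\subset S\setminus\{w\}.
\label{e:tie}
\end{equation}
Let $E_{yz}$ be the set of borderline $m_w$ for which (\ref{e:tie}) holds. We
have shown that
\begin{equation}
q_{M_wG}(y,z)\le q(y,z)+2\min\{q(y,w),q(w,z)\}\,\1\{m_w\in E_{yz}\}.
\label{e:newweight}
\end{equation}
There are boundedly many $\sigma$, and $D_wG(\sigma,\omega_0)$ is $h(m_w)$ plus
a constant. The length of $E_{yz}$, which is at most one, is therefore at most
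$c\,(q(y,w)+q(w,z)+q(w,\infty))$.

Take a self-avoiding path from $C$ to $\infty$, bound its weight for $M_wG$ by
means of (\ref{e:newweight}) and expand the product. Call a factor special if it
is the second term in (\ref{e:newweight}). There are three kinds of terms.
\begin{itemize}
\item The term without special factors is at most $\Lambda^1$.
\item Suppose that only the link $(y,z)$ is special. The integral of its factor
over $m_w$ is at most $c\,q(y,w)q(w,z)+c\,q(y,w)q(w,\infty)$. The first product
diverts the path through $w$, the second ends it with the steps
$y\to w\to\infty$. So the term integrates to at most $c\Lambda^1$.
\item Suppose that several links are special, the first being $(y,z)$ and the
last $(y',z')$. Bound their factors by $2q(y,w)$ and $2q(w,z')$, and all factors
in between by $2$. This leaves a walk that passes from $y$ through $w$ to $z'$,
so the term is at most $c\Lambda^1$.
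\end{itemize}
The numbers of paths and terms are bounded. Hence borderline marks contribute at
most $c\Lambda^1$ to the left hand side of (\ref{e:eliminate}). Since $\mu_\tau$
has an atom at $1$, (\ref{e:eliminate}) follows, and iteration proves the lemma
for $G\ne v$.

Finally, let $G$ result from applying all $M_w$, $w\in S$, to $F$. Up to the
mark sum, which does not affect $J_v$, the function $v(\sigma,(W',\zz))$ is the
maximum of $G(\sigma,(W',\zz'))$ over $\zz'\subset\zz$. So
$D_yv(\sigma,\omega)-m_y$ lies between the infimum and the supremum of
$D_yG(\sigma,\cdot)$, which gives
\[
J_v(y,\infty)\le J_G(y,\infty),\qquad J_v(y,z)\le J_G(y,z)+2J_G(y,\infty).
\]
Expand the weight of a path accordingly and end the path at the first factor
$q_G(y,\infty)$. This yields $\Lambda_S(v)\le3^{|S|}\Lambda_S(G)$.
\end{proof}

The next lemma deals with the expectation in (\ref{e:Bellman}).

\begin{res}\label{L:birth}
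Suppose that $|S|\le n+k$. Let $S^+$ consist of the points of $S$, with their
marks advanced by $g$, and the proposals in $W\cap B$ from $|S|$ independent
marked copies of $\Phi$. Then
\[
\Lambda_S(F)\le c\,\EE\,\Lambda_{S^+}(v).
\]
\end{res}

\begin{proof}
Define $S'$ like $S^+$ but with a single copy of $\Phi$. For $y\in S$ and
$z\in S\cup\{\infty\}$, let $\Gamma(y,z)$ be the largest weight, for $v$ on
$S'$, of a walk from $y$ that ends in $z$ or in $\infty$. We claim that
\begin{equation}
q_F(y,z)\le c\,\EE\,\Gamma(y,z).
\label{e:link}
\end{equation}
If $y$ is adjacent to $z$ or to $\infty$, then $\Gamma(y,z)=1$, so assume that
it is not. An alternating sum of $F$ is $\alpha$ times the expected alternating
sum of $v$ over four next states, which we generate from the same proposals and
deaths. Let $A_y$ consist of $y$ and the proposals in $S'$ adjacent to $y$.
Define $A_z$ likewise, omitting $z$ itself if $z=\infty$. By the hard core
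property of $\Phi$, both sets have bounded size. Adding $y$ to the action
affects the next state only in $A_y$. Adding $z$, or changing the exterior if
$z=\infty$, affects it only in $A_z$ and the exterior.

If $A_y$ and $A_z$ meet, then $\Gamma(y,z)=1$, and by Lemma~\ref{L:marginal}(a)
the alternating sum of $v$ is at most $2|A_y|$ in absolute value. If they do
not, the two changes act on separate coordinates. Making them one point at a
time bounds the alternating sum by
\[
\sum_{u\in A_y}\Big(J_v(u,\infty)+\sum_{u'\in A_z}J_v(u,u')\Big).
\]
Every term is at most one by Lemma~\ref{L:marginal}(a). It is therefore at most
the weight of the walk $y\to u\to\infty$ or $y\to u\to u'\to z$, with repeated
vertices omitted, and so at most $\Gamma(y,z)$. These bounds do not depend on
the corners, which proves (\ref{e:link}).

Apply (\ref{e:link}) to the links of a best path for $F$, using a different copy
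of $\Phi$ for each link. The product of the expectations is then the expectation
of the product. Weights can only increase when $S'$ is enlarged to $S^+$. Join
the walks up to the first visit to $\infty$ to see that the product is at most
$\Lambda_{S^+}(v)$.
\end{proof}

Together, the two lemmas show that influence needs $k$ intermediate points to
cross a distance $k$, and that each missing point costs a factor $\beta$.

\begin{res}\label{L:decay}
Suppose that $N=|S\setminus C|<k$. For every $G$ as in Lemma~\ref{L:max},
\[
\int\Lambda_S(G)\,d\mu_0^S\le c\,\beta^{k-N}.
\]
\end{res}

\begin{proof}
Let $I_\tau(N)$ be the supremum of $\int\Lambda_S(v)\,d\mu_\tau^S$ over all
positions of the $N$ points of $S\setminus C$. Under $\mu_T$ all points are
mature, so $D_yv=m_y$ and $J_v=0$. Only walks along adjacent vertices then have
positive weight. After its last visit to $C$, such a walk must visit at least
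$k$ points of $S\setminus C$ to reach $\infty$. Hence $I_T(N)=0$ for $N<k$.

Let $\tau<T$. The image of $\mu_\tau$ under $g$ is at most
$e^\lambda\mu_{\tau+1}\le e^\lambda\mu_0$, and $\nu\le c\mu_0$. By (A2), for
$i\le k$, the probability that $S^+$ contains at least $i$ new points is
$O(\beta^i)$. Condition on the locations of the new points, and use the bound
$\Lambda_{S^+}(v)\le1$ if there are $k-N$ or more. Lemmas~\ref{L:max} and
\ref{L:birth} then give
\begin{equation}
\int\Lambda_S(G)\,d\mu_\tau^S\le c\Big(I_{\tau+1}(N)
+\sum_{i=1}^{k-N-1}\beta^iI_0(N+i)+\beta^{k-N}\Big).
\label{e:recursion}
\end{equation}
For $G=v$ this bounds $I_\tau(N)$. Downward induction on $N$ from $k-1$, and for
each $N$ on $\tau$ from $T$, yields $I_\tau(N)\le c\beta^{k-N}$. Substitute this
in (\ref{e:recursion}) with $\tau=0$ to complete the proof.
\end{proof}

\subsection{Stability of optimal decisions}
\label{S:stable}

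Call a set of points {\em connected} if it is so in the graph that joins points
at distance at most $2$. A connected set $C\subset P_t$ of borderline points is
{\em $k$-unstable} if there are compact windows $W_1,W_2$ and patterns
$C\subset\xx_i\subset P_t\cap W_i$ such that
\begin{itemize}
\item both windows agree with $W$ on $U_{k+1}(C)$;
\item the two patterns agree on $U_k(C)$;
\item some optimal action for $\xx_1$ in $W_1$ differs on $C$ from some optimal
action for $\xx_2$ in $W_2$.
\end{itemize}

\begin{thm}\label{t:stable}
Assume (A1) and (A2), and let $k,n\ge1$ be integers. There is a constant $c$
such that, for all small $\beta$, all compact $W$ and all $t$, the expected
number of $k$-unstable sets of $n$ points in $P_t$ is at most
$c\,|W|\,\beta^{2n+k}$.
\end{thm}

In particular, for $n=1$, the points whose optimal treatment can be changed by
deleting points further than $k$ away have mean density $O(\beta^{k+2})$.

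\medskip

\begin{proof}
Condition on the locations and birth times of the pool. Fix a connected set $C$
of $n$ of its points, and let $N_C$ be the number of other pool points in
$U_{k+1}(C)$. We claim that $C$ is borderline and $k$-unstable with conditional
probability at most
\begin{equation}
c\,\beta^{n-1}\beta^{(k+1-N_C)^+}.
\label{e:condprob}
\end{equation}
All its marks are borderline with probability $O(\beta^n)$, so we may assume
that $N_C\le k$. Take $B=U_{k+1}(C)$ if the pool has no point in
$U_{k+1}(C)\setminus U_k(C)$, and $B=U_k(C)$ otherwise. In both cases $\xx_1$
and $\xx_2$ must agree on $B$. Put $S=P_t\cap B$. Let $G$ be obtained from $F$
by setting the marks of $C$ equal to $1$ and applying $M_w$ for all
$w\in S\setminus C$. The radius of $B$ exceeds $|S\setminus C|$ by at least
$k+1-N_C$. Hence, by Lemma~\ref{L:decay} with that radius, the expectation of
$\Lambda_S(G)$ over the marks of $S\setminus C$ is at most $c\beta^{k+1-N_C}$.
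For $y\in C$, Lemma~\ref{L:marginal}(c) gives $J_G(y,\infty)\le\pi\beta\le1$, so
\[
\Delta=\sum_{y\in C}J_G(y,\infty)\le n\,\Lambda_S(G).
\]

Suppose that $C$ is $k$-unstable, and write $\chi=(\xx_1\cap B)\setminus C$. By
Lemma~\ref{L:marginal}(c), the part $\sigma_i\subset C$ that is retained by the
optimal action for $\xx_i$ maximises
\[
H(\sigma)+\max_{\zz\subset\xx_i\setminus B}G(\sigma\cup\chi,(W_i,\zz)),\qquad
H(\sigma)=\sum_{y\in\sigma}(h(m_y)-h(1)).
\]
For every $\omega$, the difference
$G(\sigma_1\cup\chi,\omega)-G(\sigma_2\cup\chi,\omega)$ is within $\Delta$ of
its value at $\omega_0$. The same is then true of the difference of the maxima.
As $\sigma_1$ is optimal for $i=1$ and $\sigma_2\ne\sigma_1$ for $i=2$,
\[
|H(\sigma_1)-H(\sigma_2)+G(\sigma_1\cup\chi,\omega_0)
-G(\sigma_2\cup\chi,\omega_0)|\le\Delta .
\]
There are boundedly many triples $(\sigma_1,\sigma_2,\chi)$, and neither $G$ nor
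$\Delta$ depends on the marks of $C$. For each triple, integrate first over the
mark of a point on which $\sigma_1$ and $\sigma_2$ differ, and then over the
other $n-1$ borderline marks. The result is at most $c\Delta\beta^{n-1}$, and
(\ref{e:condprob}) follows.

To finish, note that
\[
\beta^{(k+1-N_C)^+}\le\sum_{i=0}^{k+1}\binom{N_C}{i}\beta^{k+1-i}.
\]
The sum of $\binom{N_C}{i}$ over all connected $C$ of size $n$ counts tuples of
$n+i$ distinct pool points with bounded diameter. Its expectation is thus at
most $c|W|\beta^{n+i}$. The exponents add up to $(n-1)+(k+1-i)+(n+i)=2n+k$.
\end{proof}

\section{Policies of finite range}
\label{S:range}

\subsection{Upper bound for the loss}
\label{S:upper}

It is tempting to let every point act optimally for the pattern that it sees.
However, neighbouring borderline points see different patterns and may then fail
to coordinate. We therefore let them use only what all of them can see.

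For $j\in\oN_0$, the policy $\phi^{(j)}$ retains young points and fells mature
ones. In state $\xx$, it treats a borderline point $y$ as follows:
\begin{itemize}
\item find the connected component $C$ of $y$ among the borderline points of
$\xx\cap b(y,2j)$;
\item form the common field of view $V(C)=\bigcap_{z\in C}b(z,2j)$;
\item choose an optimal action for the pattern $\xx\cap V(C)$ in the window
$W\cap U_{2j+1}(C)$, breaking ties lexicographically, and retain $y$ if this
action does.
\end{itemize}
Since $y\in V(C)\subset b(y,2j)$, this defines a deterministic stationary policy
of range $2j$. The use of one subproblem for each group resembles the amalgam
policy of \cite{DeWeQu24}, but here no information is relayed. By
Lemma~\ref{L:marginal}(c), $\phi^{(0)}$ is a French thinning whose threshold is
lowered to account for the rent on $W\cap b(y,1)$.

\begin{thm}\label{t:upper}
Assume (A1) and (A2), and let $j\in\oN_0$. There is a constant $c$ such that,
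for all small $\beta$ and all compact $W$,
\[
L(\phi^{(j)})\le c\,|W|\,\beta^{2j+4}.
\]
\end{thm}

\begin{proof}
Fix $t$ and an optimal action $\cfa^*$ for $X_t$. By (\ref{e:regret}), it
suffices to show that $\EE[F(\cfa^*)-F(Y_t)]\le c|W|\beta^{2j+4}$. The two
actions differ only on borderline points. We change $Y_t$ into $\cfa^*$ one
cluster at a time, a {\em cluster} being a connected component of the borderline
points of $X_t$. Call a cluster $C$ {\em visible} if
$X_t\cap U_2(C)\subset V(C)$.

Suppose that $C$ is not visible. Then some point of $X_t\cap U_2(C)$ is more
than $2j$ away from some point of $C$. A shortest path between them through $C$
has at least $j+1$ steps, so $|C|\ge j+1$ and $|X_t\cap U_2(C)|\ge j+2$. Every
point of $C$ therefore belongs to a connected set of $j+1$ borderline pool
points that has a further pool point within distance $2$. The expected number of
such sets is $O(|W|\beta^{2(j+1)+1})$. Changing the decision for a borderline
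point alters $F$ by at most $\pi\beta$, so these clusters contribute
$O(|W|\beta^{2j+4})$.

Next, let $C$ be visible. Its size is bounded because of the hard core. All its
members identify $C$ correctly and use the same optimal action of the same
subproblem. Let $Z$ be the set of young points in $X_t\cap U_2(C)$, and for
$\sigma\subset C$ put
\[
H_C(\sigma)=\sum_{y\in\sigma}h(m_y)
-\theta\,|W\cap U_1(\sigma)\setminus U_1(Z)|.
\]
By Lemma~\ref{L:marginal}(c), in $W$ as well as in $W\cap U_{2j+1}(C)$,
\begin{equation}
F(\cfa\cup\sigma)-F(\cfa)=H_C(\sigma)+O(\beta^2)
\quad\mbox{whenever }\cfa\cap U_2(C)=Z.
\label{e:area}
\end{equation}
Since $Z\subset V(C)$, this applies to the optimal action of the subproblem, so
$Y_t\cap C$ maximises $H_C$ up to $O(\beta^2)$. By (\ref{e:area}) in $W$,
replacing $Y_t\cap C$ by $\cfa^*\cap C$ then raises $F$ by at most $c\beta^2$,
whatever the decisions in other clusters.

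It remains to show that the expected number of visible clusters with
$Y_t\cap C\ne\cfa^*\cap C$ is $O(|W|\beta^{2j+2})$. A cluster with more than $j$
points contains a connected set of $j+1$ borderline pool points, and the
expected number of those is $O(|W|\beta^{2j+2})$. A cluster with $n\le j$ points
has diameter at most $2(n-1)$. For $k=2(j-n+1)$ we thus have
$U_k(C)\subset V(C)$ and $k+1\le2j+1$. If the two actions differ on it, the
cluster is $k$-unstable. Since $2n+k=2j+2$, Theorem~\ref{t:stable} gives the
required bound.
\end{proof}

\subsection{Lower bound for the loss}
\label{S:lower}

\begin{thm}\label{t:lower}
Assume (A1)--(A3). Let $r\ge0$, $j=\lfloor r/2\rfloor$ and
$W^-=\{x:b(x,r+3)\subset W\}$. There is a constant $c>0$ such that, for all
small $\beta$, all compact $W$ and every policy $\phi$ of range $r$,
\[
L(\phi)\ge c\,|W^-|\,\beta^{2j+4}.
\]
\end{thm}

\begin{proof}
A maximal packing yields at least $c|W^-|$ disjoint balls of radius $r+3$ in
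$W$. Let $c_0>0$ be a small constant. Say that $\phi$ {\em errs} in such a ball
$B$ at time $t$ if $Y_t$ can be changed within $B$ so that $F$ increases by at
least $c_0\beta$, whatever is retained outside $B$. Such changes can be made in
one ball after another. By (\ref{e:regret}), it therefore suffices to show that
in each ball an error occurs by time $t^*=n^*+1$ with probability at least
$c\beta^{2j+3}$.

Since $r<2j+2$, there is an $\ell\in(1,2)$ with $(j+1)\ell>r$. Let $A\in(0,\pi)$
be the area common to two unit discs whose centres are $\ell$ apart, and set
$\epsilon=A/(2j+2)$. Place $j+2$ sites on a ray from the centre of $B$, at
distances $0,\ell,\dots,(j+1)\ell$. For small fixed $\delta>0$, a {\em row} is a
tuple $\xi=(y_0,\dots,y_j)$ of points within $\delta$ of the first $j+1$ sites,
whose initial marks satisfy
\[
\big|\,h(g^{(n^*)}(m_{y_i}))/\theta-(\pi-A+\epsilon)\big|\le\delta .
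\]
By (A3), each mark ranges over a set of $\nu$-measure at least $c\beta$. The
points of a row are borderline at age $n^*$. At earlier ages their marks are at
most $g^{-1}(d)$, so felling one is an error by Lemma~\ref{L:marginal}(b). An
{\em anchor} is a point $z$ within $\delta$ of the last site, with mark in a
fixed closed subinterval of $[m_0,d)$ of positive $\nu$-measure. Felling an
anchor is an error too. For small $\delta$, it lies outside $b(y_0,r)$, and
neither it nor a row can be blocked from outside $B$.

Suppose that $B$ contains just a row of age $n^*$, and possibly a retained
anchor. Only unit discs around consecutive points overlap. By
Lemma~\ref{L:marginal}(c), and up to a total error $O(\delta\beta+\beta^2)$,
each maximal run of $i$ consecutive retained points of the row adds
\[
\theta\,\big[\,i(\pi-A+\epsilon)-i\pi+(i-1)A\,\big]=\theta\,(i\epsilon-A)
\]
to $F$. A run that ends next to the anchor adds $\theta i\epsilon$ instead.
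Without an anchor, every run adds at most $-\theta A/2$, so retaining $y_0$ is
an error. With an anchor, the full row adds $\theta(j+1)\epsilon$ and any subset
without $y_0$ adds at most $\theta j\epsilon$, so felling $y_0$ is an error.
Here $\delta$, $c_0$ and then $\beta$ are taken small enough.

Let $E_0$ be the event that the only proposals in $B$ up to time $t^*$ form a
row $\xi$ proposed at time $1$, and that none of its points is due to die
naturally by time $t^*$. Define $E_1$ in the same way, except that an anchor is
also proposed at time $t^*$. The density of the event that $\Phi\cap B$ is
exactly a given admissible $i$-tuple $\xx$ is at least
\[
\rho^{(i)}(\xx)-\int_B\rho^{(i+1)}(\xx,x)\,dx\ge c\beta^i ,
\]
and $\Phi\cap B$ is empty with probability at least $1/2$. Let $d\xi$ denote
Lebesgue measure for the locations times $\nu$ for the marks. Then the
distribution of $\xi$ restricted to $E_0$ has density at least $c\beta^{j+1}$,
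and restricted to $E_1$ at least $c\beta^{j+2}$. Moreover,
$\int d\xi\ge c\beta^{j+1}$.

Let $p(\xi)$ be the conditional probability, given $E_0$ and $\xi$, that the row
is left intact before time $t^*$ and $y_0$ is felled at time $t^*$. The states
and actions before $t^*$ are independent of the proposals at time $t^*$, and the
anchor does not change $X_{t^*}\cap b(y_0,r)$. As $\phi$ has range $r$, the
conditional probability given $E_1$ and $\xi$ is $p(\xi)$ as well. On $E_1$ this
outcome entails an error, and on $E_0$ its complement does. The probability of
an error is therefore at least
\[
c\int\big[\beta^{j+1}(1-p(\xi))+\beta^{j+2}p(\xi)\big]\,d\xi\ge c'\beta^{2j+3}
\]
for some $c'>0$, as required.
\end{proof}

Felling every point at birth earns at least $m_0\alpha\beta|W|/(1-\alpha)$, and
no policy earns more than $\alpha\beta|W|/(1-\alpha)$. Returning to general $K$
and $R$, we arrive at (\ref{e:law}).

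\begin{cor}
Assume (A1)--(A3) and let $r\ge0$. There are constants $c,\beta_0>0$ such that,
for $\beta\le\beta_0$ and every square $W$ with side at least $4(r+3K)$,
\[
c^{-1}\beta^{2\lfloor r/(2K)\rfloor+3}\le
\inf_{\phi\mbox{\scriptsize\ of range }r}\frac{L(\phi)}{v(\emptyset)}
\le c\,\beta^{2\lfloor r/(2K)\rfloor+3}.
\]
\end{cor}

Some condition on $\nu$ such as that in (A3) is needed. If no mark in the
support of $\nu$ is mapped to $d$ by any $g^{(n)}$, $n\in\oN_0$, then by
compactness no point is ever borderline when $\beta$ is small. French thinning
at level $d$ is then exactly optimal, by (\ref{e:regret}).

\section{Conclusion}

Under assumptions (A1)--(A3), we determined the order of the loss due to a
limited range in the hard core harvesting model with sparse births. The exponent
is a step function of the range, with jumps of size two at the even multiples of
the hard core distance. Rows of borderline trees in the current pattern already
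force a loss of this order, and anticipating future generations does not lead to
a larger one.

Our constants grow quickly with the range, mainly because of the union over
subpatterns in (\ref{e:tie}). The results therefore do not show that the loss
decays exponentially in $r$ at a fixed intensity, although they suggest it. It
would also be interesting to know whether optimal decisions remain local when
births are dense. Finally, arbitrarily small initial marks are not covered. A
very small tree may not be worth its rent, so a second band of borderline marks
can be expected near zero.

\end{document}
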